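# Globally Optimal Structured Policy Iteration for Homogeneous Distributed Systems under Weak Coupling or Local Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical linear agents with unknown dynamics are to be regulated by static feedback along the edges of a known graph, which also couples their quadratic costs. The D2SPI algorithm of Alemzadeh, Talebi and Mesbahi learns the optimal gain of an auxiliary clique and extends it to a stabilizing, generally suboptimal, network policy. We give a policy iteration that uses noise-free data from one agent and no auxiliary links. Its iterates are stabilizing and converge geometrically, and each costs polynomial time in the network size.

The limit is the unique global minimizer of the structured problem in two regimes. The first is weak coupling. The second requires that random walks leave every closed neighborhood quickly, relative to the coupling, and that the disagreement cost alone has a stabilizing optimal gain, as it does for a positive definite disagreement weight. For a fixed agent of this kind, the second regime contains almost all large graphs. On arbitrary graphs, the optimality gap is at most proportional to the number of edges or nodes that violate the respective graph condition, with constants independent of network size and degrees. Unless P = NP, no polynomial-time algorithm makes this dependence sublinear, even for one fixed agent.

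**Index Terms.** Structured control, policy iteration, global optimality, networked control systems.

## I. Introduction

In a large network, each agent can usually feed back only its own state and those of its neighbors. This restriction makes the linear-quadratic regulator (LQR) problem nonconvex, and static decentralized design is NP-hard in general forms [13]. Most methods therefore settle for a stabilizing gain or a stationary point.

For identical agents with unknown dynamics, Alemzadeh, Talebi and Mesbahi [1] proposed Data-driven Structured Policy Iteration (D2SPI). It temporarily joins $d_{\max}+1$ agents into a clique and converges to the LQR gain of that clique [1, Thm. 2]. This gain is then extended to the network. The optimality gap of the extension is bounded through its difference from the centralized gain, provided that the centralized closed loop is a contraction [1, Thm. 3].

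We propose *Neighborhood Policy Iteration* (NPI), whose guarantees refer to the structured optimum itself. Its $k$th iterate satisfies
$$
\operatorname{gap}(\hat K_k)\le C\,(b+N4^{-k}),
$$
where $N$ is the number of agents and $C$ does not depend on the graph. The algorithm has two modes.

- In the *weak mode*, available for every controllable agent, $b$ is the total weight of the edges at strongly coupled nodes.
- In the *strong mode*, available under Assumption 2 below, $b$ is the number of nodes whose neighborhoods trap a random walk.

When $b=0$, NPI converges to the unique global optimum. For a fixed agent satisfying Assumption 2, this happens on every triangle-free graph of sufficiently large minimum degree and on almost all large graphs. On some of these instances D2SPI has gap at least $N/8$. We also exhibit one agent for which the problem is NP-hard to approximate on bounded-degree graphs, so the term $Cb$ cannot be removed in general.

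These improvements have a computational price. An NPI step solves two Lyapunov equations of network size, whereas the cost of a D2SPI step does not grow with $N$.

Section II states the problem and reviews earlier work. Section III gives the algorithm, Section IV its guarantees, and Section V two examples. Section VI concludes, and the appendices contain the proofs.

**Notation.** We write $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, and $\langle M,M'\rangle=\operatorname{Tr}(M^\top M')$. The largest absolute column and row sums are $\|M\|_1$ and $\|M\|_\infty$. Their maximum, $\|M\|_s$, is submultiplicative, invariant under transposition, and at least $\|M\|$. For a matrix sequence, $\|Y\|_{\ell_2}^2=\sum_{t\ge0}\|Y_t\|_F^2$.

Graphs are simple and undirected. Node $j$ has degree $d_j$ and closed neighborhood $\mathcal S_j$, consisting of $j$ and its neighbors. The Laplacian is $\mathcal L$, and $\mathcal L_j$ is its principal submatrix on $\mathcal S_j$. The part of block column $j$ of $M$ lying in the block rows $\mathcal S_j$ is $[M]_{\mathcal S_j,j}$.

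## II. Problem Setup

Each node of a graph $\mathcal G$ on $N$ nodes carries the system
$$
x_{i,t+1}=Ax_{i,t}+Bu_{i,t},\qquad x_{i,t}\in\mathbb R^n,\quad u_{i,t}\in\mathbb R^m,
$$
where $(A,B)$ is controllable and unknown. Given $Q_1\succ0$, $Q_2\succeq0$, $R\succ0$ and $\gamma>0$, put
$$
\hat A=I\otimes A,\quad \hat B=I\otimes B,\quad \hat R=I\otimes R,\quad \hat Q=I\otimes Q_1+\gamma\mathcal L\otimes Q_2 .
$$
The setting of [1] is $\gamma=1$. We keep $\gamma$ to display the effect of the coupling strength, and we call $(A,B,Q_1,Q_2,R)$ the *agent*.

A block matrix is *structured* if its $(i,j)$ block vanishes whenever $i\notin\mathcal S_j$. For a stabilizing gain $\hat K$, let $\hat F=\hat A+\hat B\hat K$ and define
$$
\hat P=\hat F^\top\hat P\hat F+\hat Q+\hat K^\top\hat R\hat K,\qquad 
\hat\Sigma=\hat F\hat\Sigma\hat F^\top+I. \tag{1}
$$
As in [1, Thm. 3], the cost is $J(\hat K)=\operatorname{Tr}\hat P$, which is the expected cost for an initial state with identity covariance. We set
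$$
J^*=\inf\{J(\hat K):\hat K\text{ structured and stabilizing}\},\qquad \operatorname{gap}(\hat K)=J(\hat K)-J^*. \tag{2}
$$

### A. Structures in the Problem and the Approach

Suppose that every agent applies the same stabilizing gain $K$ to its own state, and let $F=A+BK$. Then $\hat P=I\otimes P_1+\gamma\mathcal L\otimes P_2$, where
$$
P_1=F^\top P_1F+Q_1+K^\top RK,\qquad P_2=F^\top P_2F+Q_2 .
$$
The two parts of the cost have the curvatures and residuals
$$
\begin{aligned}
W_1&=R+B^\top P_1B,& E_1&=RK+B^\top P_1F,\\
W_2&=B^\top P_2B,& E_2&=B^\top P_2F .
\end{aligned} \tag{3}
$$

If $E_1=0$, the remaining residual is proportional to $\gamma\mathcal L$ and is small under weak coupling. If $E_2=0$, the residual stays bounded however strong the coupling is. The curvature $\gamma\mathcal L\otimes W_2$ cannot dominate it in every direction, because $\mathcal L$ is singular. However, block column $j$ of a structured gain is supported on $\mathcal S_j$, so it sees only the curvature $\gamma\mathcal L_j\otimes W_2$. The sparsity constraint can thus exclude the flat directions.

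**Definition 1.** The *escape time* of node $j$ is $T_j=\|\mathcal L_j^{-1}\|_1$, with $T_j=\infty$ if $\mathcal L_j$ is singular. Fix a threshold $\theta>0$. Node $j$ is *trapped* if $T_j>\theta\gamma$. An edge is *heavy* if it has an endpoint $j$ with $\gamma d_j>\theta$. Put
$$
b_{\rm w}=\gamma\cdot\#\{\text{heavy edges}\},\qquad b_{\rm s}=\#\{\text{trapped nodes}\}.
$$

For the continuous-time random walk that crosses each edge at unit rate, $T_j$ is the largest mean time needed to leave $\mathcal S_j$.

**Proposition 1.** The escape time $T_j$ is finite unless $\mathcal S_j$ is a connected component. If $d_j\ge\ell\ge1$ and every neighbor of $j$ has at least $\ell$ neighbors outside $\mathcal S_j$, then $T_j\le3/\ell$.

The analysis has two parts. A maximum principle shows that a columnwise policy update is a contraction, uniformly in the degrees. An exact expansion of the cost in trajectory space then compares its fixed point with every stabilizing structured gain.

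### B. Related Literature

Suboptimal designs for identical decoupled agents are given in [2], [3]. The paper [1] is their data-driven counterpart and the work closest to ours. Later results give losses that decay with the communication radius [4]–[6]. For example, [4] proves exponential decay for sufficiently large radii on graphs of subexponential growth. These results do not identify the optimum when the radius is fixed at one, as it is in (2).

Centralized performance can be recovered if agents also exchange their actions over a sufficiently dense graph [7], or if the Riccati gain is itself decentralized [8]. For a prescribed pattern, projected gradient methods reach stationary points [9], and Riemannian Newton methods converge locally [10]. Global results are available for finite-horizon problems with special information structures, including quadratically invariant ones [11]. Convexity over bounded gains holds for stable systems when the input weight or measurement noise is large enough [12]. We know of no earlier global optimality theorem for (2) on general graphs with thresholds independent of $N$.

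Several of our tools are classical. The update is an iteration of Levine–Athans and Anderson–Moore type [14], [15], with its curvature frozen. The two initial gains come from weak-coupling theory [16] and cheap control [17]. The optimality certificate is related to exactness arguments for semidefinite relaxations [18], [19]. Obtaining a contraction from holomorphy follows [20]. The hardness proof uses signaling through the plant, an idea going back to [21], and reduces from a problem shown to be hard by Piddock [23].

## III. Main Algorithm

**Assumption 1.** The graph and the weights are known. Noise-free transitions of one agent are stored as the columns of $X_-,U_-,X_+$, and $[X_-^\top\ U_-^\top]^\top$ has rank $n+m$.

As in [22], it follows that
$$
[A\ \ B]=X_+\begin{bmatrix}X_-\\U_-\end{bmatrix}^{\dagger}. \tag{4}
$$
Thus $n+m$ independent transitions determine the model, and no later step needs new data. If a stabilizing single-agent gain is known, as assumed in [1], all agents can apply it while one of them is excited.

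The next assumption is needed only in the strong mode.

**Assumption 2.** Some stabilizing single-agent gain has $E_2=0$.

This says that the single-agent problem with state weight $Q_2$ and no input penalty has a stabilizing optimal gain. Neither $Q_2$ nor $W_2$ has to be invertible.

**Proposition 2.** Assumption 2 holds whenever $Q_2\succ0$. Under Assumption 2 there is a stabilizing gain with $E_2=0$ and $v^\top E_1=0$ for all $v\in\ker W_2$.

We fix one such gain for each agent that satisfies Assumption 2.

**Algorithm 1: Neighborhood Policy Iteration (NPI)**

1. Form (4), and choose a mode and a threshold $\theta$.
   - *Weak mode.* Let $K_\circ$ be the LQR gain of $(A,B,Q_1,R)$, so that $E_1=0$. The *working graph* is $\mathcal G$ without its heavy edges. All nodes are *active*.
   - *Strong mode.* Let $K_\circ$ be the gain of Proposition 2. The working graph is $\mathcal G$. The nodes that are not trapped are active.
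2. Evaluate (3) at $K_\circ$. With $F=A+BK_\circ$, solve $\Sigma=F\Sigma F^\top+I$. Set $\hat K_0=I\otimes K_\circ$.
3. For $k=0,1,\dots$, perform the following on the working graph.
   - *Evaluation.* Solve (1) at $\hat K_k$, and put $\hat G_k=(\hat R\hat K_k+\hat B^\top\hat P_k\hat F_k)\hat\Sigma_k$.
   - *Improvement.* For each active node $j$, set
$$
[\hat K_{k+1}]_{\mathcal S_j,j}=[\hat K_k]_{\mathcal S_j,j}-(I\otimes W_1+\gamma\mathcal L_j\otimes W_2)^{-1}[\hat G_k]_{\mathcal S_j,j}\,\Sigma^{-1}. \tag{5}
$$
     Leave all other blocks unchanged.

Here $2\hat G_k$ is the gradient of the cost on the working graph [9]. The update needs no step size. For a fixed agent, evaluation takes $O(N^3)$ arithmetic operations, and improvement solves one linear system per neighborhood.

## IV. Convergence and Stability Analyses

Theorems 1–3 and Corollary 1 share the following hypotheses. Assumption 1 holds, and Assumption 2 holds in the strong mode. The threshold $\theta$ is fixed in $(0,\theta_0]$, where $\theta_0>0$ depends only on the agent and is chosen in Appendix I. All constants depend only on the agent and $\theta$. In particular, they do not depend on $N$, $\mathcal G$ or $\gamma$.

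We begin with stability, which persists under switching among the iterates and under link failures.

**Theorem 1.** Every iterate is structured and stabilizing. There are constants $\kappa\ge1$ and $\bar\rho<1$ such that
$$
\|\hat F_{k_t}\cdots\hat F_{k_1}\|\le\kappa\bar\rho^{\,t}
$$
for all $t$ and all $k_1,\dots,k_t$. The bound remains valid if arbitrary off-diagonal blocks of the gain are set to zero in each factor.

**Theorem 2.** The iterates converge to a structured stabilizing gain $\hat K_\infty$, and $\|\hat K_k-\hat K_\infty\|\le C2^{-k}$.

The main result compares this limit with all competitors, without restricting their norm or their component of the feasible set.

**Theorem 3.** Let $b=b_{\rm w}$ in the weak mode and $b=b_{\rm s}$ in the strong mode. Every stabilizing gain $\hat K$ that is structured on $\mathcal G$ satisfies
$$
J(\hat K)\ge J(\hat K_\infty)+\tfrac14\lambda_{\min}(R)\,\|\hat K-\hat K_\infty\|_F^2-Cb. \tag{6}
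$$
Moreover,
$$
\operatorname{gap}(\hat K_k)\le C\,(b+N4^{-k}). \tag{7}
$$
If $b=0$, then $\hat K_\infty$ is the unique global minimizer in (2).

**Corollary 1.** The weak mode converges to the unique global minimizer if $\gamma d_{\max}\le\theta$. Under Assumption 2, the strong mode does so in each of the following cases.

1. The graph is triangle-free with minimum degree at least $1+3/(\theta\gamma)$. Its maximum degree is unrestricted.
2. The maximum degree is at most $\Delta$, no $\mathcal S_j$ is a component, and $\gamma$ exceeds a constant depending only on $\theta$ and $\Delta$.
3. The coupling $\gamma$ is fixed and $\mathcal G$ is an Erdős–Rényi graph with edge probability $p$, where $40\log N/N\le p\le1/2$. Here the conclusion holds with probability tending to one as $N\to\infty$.

Taking $p=1/2$ gives the statement about almost all graphs. The next result shows that some restriction on the instance is necessary.

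**Theorem 4.** There exist a controllable agent with rational entries, $n=5$, $m=3$ and $Q_2\succ0$, and constants $\Delta$ and $\varepsilon>0$, with the following property. For $\gamma=1$, approximating $J^*$ within $\varepsilon N$ is NP-hard on graphs of maximum degree at most $\Delta$ in which no $\mathcal S_j$ is a component.

On these graphs $b_{\rm s}\le N$ and $b_{\rm w}\le\Delta N$, and the cost of a rational stabilizing gain is computable in polynomial time. Hence no polynomial-time algorithm guarantees a gap of $o(b)$, unless P = NP. By Corollary 1, NPI converges to the exact optimum for the same agent on the same graphs once $\gamma$ is below one positive constant or above another.

**Remark 1.** The thresholds are not optimized. When $b$ is of order $N$, (7) gives only $O(N)$ and need not beat [1, Thm. 3] on a given instance. However, the limit of D2SPI is determined by two single-agent LQR solutions, so it can be computed from (4). Returning the cheaper of the two controllers retains both bounds on the gap.

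## V. Analytical Examples

### A. Random Graphs

Consider an Erdős–Rényi graph with $N\ge4$, $p\le1/2$ and $\bar d=Np\ge\max\{8,24/(\theta\gamma)\}$. Given an edge $ij$, the number of neighbors of $i$ outside $\mathcal S_j$ is binomial with mean $(N-2)p(1-p)\ge\bar d/4$. By Chernoff's inequality, it is below $\bar d/8$ with probability at most $e^{-\bar d/32}$. The same bound holds for $d_j$. Proposition 1 with $\ell=\bar d/8$ and a union bound give
$$
\mathbb E\,b_{\rm s}\le N(1+\bar d)e^{-\bar d/32}. \tag{8}
$$
Under Assumption 2, the expected gap per agent of $\hat K_\infty$ is therefore exponentially small in the mean degree.

### B. A Network of Integrators

Let $A=B=Q_1=Q_2=R=\gamma=1$, and let $\mathcal G$ be $d$-regular and triangle-free, with adjacency matrix $\mathcal A$. For large $d$, the limit of NPI has gap zero by Corollary 1.

The optimal closed-loop pole $f(\lambda)\in(0,1)$ for the state weight $1+\lambda$ solves $f+1/f=3+\lambda$. Put
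$$
f=f(d+1),\qquad l=\frac{f(0)-f}{d+1},\qquad \Gamma=\frac{1-f^2}{f^2+l^2},\qquad \mu=\frac{l\,\Gamma}{\sqrt{1+\Gamma}} .
$$
By [1, Alg. 1 and Thm. 2], the limiting closed loop of D2SPI is $\hat F=fI+(\mu/d)\mathcal A$. Keeping only terms from the first two time steps, its cost is at least
$$
\operatorname{Tr}\hat Q+\|\hat F-I\|_F^2+\operatorname{Tr}(\hat F\mathcal L\hat F)
\ge\operatorname{Tr}\hat Q+N\big[(1-f)^2+df^2-2f\mu+\mu^2\big].
$$
The structured gain $-I$ costs $\operatorname{Tr}\hat Q+N$. As $d\to\infty$, we have $df\to1$ and $\mu^2\to f(0)^2/(1+f(0)^2)>1/8$, since $f(0)=(3-\sqrt5)/2$. Thus D2SPI has gap at least $N/8$ for all large $d$.

## VI. Concluding Remarks

Noise-free data from one agent suffice to find the global optimum of (2) under weak coupling. Under Assumption 2 they also suffice when escape times are short. Violations of these graph conditions increase the gap at most linearly, and this order is optimal for polynomial-time algorithms unless P = NP. Noisy data, heterogeneous agents, and exact optimality at strong coupling without Assumption 2 are not covered.

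## Appendix I. Analysis and Proofs

In the analysis of NPI, $\mathcal L$, $\mathcal S_j$, $d_j$ and $J$ refer to the working graph unless stated otherwise. The constants $C,C_1,C_2$ depend only on the agent. Constants that may also depend on $\theta$ are written $C_\theta$.

### A. Underlying Model in Normalized Coordinates

Evaluate (3) at $K_\circ$, and choose $V$ with
$$
V^\top W_1V=I,\qquad V^\top W_2V=\operatorname{diag}(w_1,\dots,w_m).
$$
We require $\theta\le1$ and $\theta\le w_a$ for every positive $w_a$. Put $t_a=\sqrt{\theta/w_a}$ if the mode is strong and $w_a>0$, and put $t_a=1$ otherwise. Let $\Theta=V\operatorname{diag}(t_a)$ and $\hat\Theta=I\otimes\Theta$. Write gains as $\hat K=\hat K_0+\hat\Theta D$, and define
$$
\mathbf B=\hat B\hat\Theta,\quad
\mathbf W=\hat\Theta^\top(I\otimes W_1+\gamma\mathcal L\otimes W_2)\hat\Theta,\quad
\mathbf S=\hat\Theta^\top(I\otimes E_1+\gamma\mathcal L\otimes E_2).
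$$

Up to a permutation, $\mathbf W$ is the direct sum of the matrices $t_a^2(I+\gamma w_a\mathcal L)$. It is symmetric and strictly diagonally dominant, with nonpositive off-diagonal entries. Its principal submatrix $\mathbf W_j$ on $\mathcal S_j$ therefore has an entrywise nonnegative inverse. We claim that
$$
\|\mathbf B\|_s\le\beta:=\|BV\|_s,\qquad \|\mathbf S\|_s\le C\sqrt\theta,\qquad 
\|\mathbf W_j^{-1}\|_1\le1\quad(j\text{ active}). \tag{9}
$$

The first bound follows from $t_a\le1$. In the weak mode, the second follows from $E_1=0$ and $\gamma\|\mathcal L\|_s\le2\theta$. In the strong mode, $E_2=0$ and row $a$ of $V^\top E_1$ vanishes if $w_a=0$. Every other row is multiplied by $\sqrt{\theta/w_a}$, which proves the second bound.

For the third, consider $M=t_a^2(I+\gamma w_a\mathcal L_j)$. If $t_a=1$, then $M\mathbf 1\ge\mathbf 1$. Otherwise, $\psi=\mathcal L_j^{-1}\mathbf 1/(\theta\gamma)$ satisfies $0\le\psi\le\mathbf 1$ and $M\psi\ge\mathbf 1$. In both cases $M^{-1}\mathbf 1\le\mathbf 1$. This proves (9), and in particular $\mathbf W_j\succeq I$ for active $j$.

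Define
$$
F_D=I\otimes F+\mathbf BD,\qquad \Sigma_D=\sum_{t\ge0}F_D^t(F_D^t)^\top,
$$
$$
\Pi_D=\sum_{t\ge0}(F_D^t)^\top(\mathbf S^\top D+D^\top\mathbf S+D^\top\mathbf WD)F_D^t,\qquad 
\mathbf E_D=\mathbf S+\mathbf B^\top\Pi_DF_D .
$$
Subtracting the Lyapunov equations of a stabilizing $\hat K$ and of $\hat K_0$ gives $\hat P=\hat P_0+\Pi_D$. Hence
$$
\hat\Theta^\top(\hat R\hat K+\hat B^\top\hat PF_D)=\mathbf WD+\mathbf E_D. \tag{10}
$$

Let $\mathcal U$ be the space of structured matrices whose inactive block columns vanish. For any $G$, define $\mathcal RG\in\mathcal U$ by
$$
[\mathcal RG]_{\mathcal S_j,j}=\mathbf W_j^{-1}[G]_{\mathcal S_j,j}\qquad(j\text{ active}).
$$
Then $\mathcal R(\mathbf WD)=D$ for $D\in\mathcal U$. By (10), the iteration (5) becomes $D_0=0$ and $D_{k+1}=\Phi(D_k)$, where $\Sigma_0=I\otimes\Sigma$ and
$$
\begin{aligned}
\Phi(D)&=D-\mathcal R\big[(\mathbf WD+\mathbf E_D)\Sigma_D\Sigma_0^{-1}\big]\\
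&=-\mathcal R\big[\mathbf WD(\Sigma_D\Sigma_0^{-1}-I)\big]-\mathcal R\big[\mathbf E_D\Sigma_D\Sigma_0^{-1}\big].
\end{aligned} \tag{11}
$$

### B. Technical Observations and Main Proofs

We work in the norm
$$
\|D\|_*=\max\{\|D\|_s,\ \|\mathbf WD\|_1\}.
$$
It controls only the column sums of $\mathbf WD$, which is what allows arbitrary degree ratios. In the next two lemmas matrices may be complex, and transposes are taken without conjugation.

**Lemma 1.** For all $G,H\in\mathbb C^{Nm\times Nn}$,
$$
\|\mathcal RG\|_*\le(n+2)\|G\|_s,\qquad \|\mathcal R(\mathbf WH)\|_*\le(n+2)\|H\|_* .
$$

*Proof.* Let $y$ be a scalar column of $\mathcal RG$ belonging to an active node $j$, and let $g$ be the corresponding column of $G$. Write $S$ for the scalar rows belonging to $\mathcal S_j$. By (9), $\|y\|_1\le\|g\|_1$.

The vector $\bar y=\mathbf W_j^{-1}|g_S|$ dominates $|y_S|$ entrywise. Since $\mathbf W$ has nonnegative column sums,
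$$
\|\mathbf W_{S^c,S}\,y_S\|_1\le-\mathbf 1^\top\mathbf W_{S^c,S}\,\bar y\le\mathbf 1^\top\mathbf W_j\bar y\le\|g\|_1 .
$$
Also $(\mathbf Wy)_S=g_S$. Thus $\|\mathcal RG\|_1\le\|G\|_1$ and $\|\mathbf W\mathcal RG\|_1\le2\|G\|_1$.

Now take a row $\alpha=(i,a)\in S$, and put $\omega=t_a^2\gamma w_a$. The off-diagonal entries of $\mathbf W$ in this row have modulus at most $\omega$, and $\mathbf W_{\alpha\alpha}\ge\max\{1,\omega d_i\}$. The equation $(\mathbf Wy)_\alpha=g_\alpha$ gives
$$
(\mathbf W_{\alpha\alpha}+\omega)|y_\alpha|\le|g_\alpha|+\omega\|y\|_1,
\qquad\text{so}\qquad 
|y_\alpha|\le\frac{|g_\alpha|}{\mathbf W_{\alpha\alpha}}+\frac{\|G\|_1}{d_i+1}.
$$
Row $\alpha$ of $\mathcal RG$ has at most $n(d_i+1)$ nonzero entries. Its absolute sum is therefore at most
$$
\mathbf W_{\alpha\alpha}^{-1}\sum_c|G_{\alpha c}|+n\|G\|_1 .
$$
The first term is at most $\|G\|_\infty$. If $G=\mathbf WH$, it is at most $2\|H\|_\infty$ by diagonal dominance. Both claims follow. $\square$

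Choose $\kappa\ge1$ and $\rho\in(0,1)$ with $\|F^t\|_s\le\kappa\rho^t$. Put $\bar\rho=(1+\rho)/2$ and $r_0=\min\{1,(1-\rho)/(2\kappa\beta)\}$.

**Lemma 2.** A product of $t$ matrices $F_D$, each with its own $D$ satisfying $\|D\|_s\le r_0$, has $\|\cdot\|_s$-norm at most $\kappa\bar\rho^{\,t}$. If $\|D\|_*\le r\le r_0$ and $\|\mathbf S\|_s\le r^2$, then
$$
\|D^\top\mathbf WD\|_s\le r^2,\qquad \|\Pi_D\|_s+\|\mathbf E_D\|_s\le Cr^2,\qquad \|\Phi(D)\|_*\le C_1r^2. \tag{12}
$$

*Proof.* Expand the product. Each term containing $k$ factors of the form $\mathbf BD$ has norm at most $\kappa^{k+1}\rho^{t-k}(\beta r_0)^k$. These bounds sum to $\kappa(\rho+\kappa\beta r_0)^t\le\kappa\bar\rho^{\,t}$.

The matrix $D^\top\mathbf WD$ is symmetric, so
$$
\|D^\top\mathbf WD\|_s=\|D^\top\mathbf WD\|_1\le\|D\|_\infty\|\mathbf WD\|_1\le r^2 .
$$
Summing geometric series gives the bounds on $\Pi_D$ and $\mathbf E_D$, together with $\|\Sigma_D\|_s\le C$.

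The difference $\Sigma_D-\Sigma_0$ solves a Lyapunov equation with matrix $F_0=I\otimes F$ and forcing term $F_D\Sigma_DF_D^\top-F_0\Sigma_DF_0^\top$. Hence $\|\Sigma_D\Sigma_0^{-1}-I\|_s\le Cr$. Since $\|DM\|_*\le\|D\|_*\|M\|_s$, Lemma 1 applied to the last line of (11) gives the bound on $\Phi$. $\square$

**Choice of the threshold.** Fix
$$
r=\min\{r_0,\ 1/(8C_1),\ 1/(2C_2)\},
$$
where $C_2$ is the constant in (17) below. It depends on neither $r$ nor $\theta$. Choose $\theta_0$ to meet the restrictions of Section A and to ensure, by (9), that $\|\mathbf S\|_s\le r^2$ for $\theta\le\theta_0$.

#### 1) Proof of Proposition 1

The set $\mathcal S_j$ is connected. If an edge leaves it, then $\mathcal L_j$ is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative.

Under the degree hypothesis, put $\psi_i=2/\ell$ for $i\in\mathcal S_j\setminus\{j\}$ and $\psi_j=2/\ell+1/d_j$. Then $(\mathcal L_j\psi)_j=1$, and $(\mathcal L_j\psi)_i\ge2-1/d_j\ge1$ for $i\ne j$. Therefore $\mathcal L_j^{-1}\mathbf 1\le\psi\le(3/\ell)\mathbf 1$. $\square$

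#### 2) Proof of Proposition 2

Suppose that $Q_2\succ0$. Discarding redundant inputs, we may assume that $B$ has full column rank. The stage cost
$$
\tfrac12x^\top Q_2x+\tfrac12(Ax+Bu)^\top Q_2(Ax+Bu)
$$
is then positive definite. Its LQR gain is stabilizing, and its value matrix $P'$ satisfies
$$
P'=\tfrac12Q_2+F^\top(P'+\tfrac12Q_2)F,\qquad B^\top(P'+\tfrac12Q_2)F=0 .
$$
Thus $P_2=P'+\frac12Q_2$ and $E_2=0$.

Next let $K'$ be as in Assumption 2. If $W_2\succ0$, we are done. Otherwise let the columns of $Z$ form a basis of $\ker W_2$. Since $P_2\succeq0$, we have $P_2BZ=0$. Every stabilizing gain $K'+ZM$ therefore has the same $P_2$, $W_2$ and $E_2$ as $K'$.

Take $M$ to be the LQR gain of the stabilizable pair $(A+BK',BZ)$ for the positive definite stage cost $x^\top Q_1x+(K'x+Zv)^\top R(K'x+Zv)$. Its optimality condition is $Z^\top E_1=0$. $\square$

#### 3) Proof of Theorems 1 and 2

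The series defining $\Phi$ converge uniformly on the complex ball $\|D\|_*\le r$ of $\mathcal U$. So $\Phi$ is holomorphic in its interior, and by (12) it is bounded there by $r/8$. Cauchy's estimate on discs of radius $r/2$ bounds its derivative by $1/4$ on the ball of radius $r/2$.

Hence $\Phi$ is a contraction of the real ball of radius $r/2$ into itself. The iterates stay in that ball and converge to a fixed point $\bar D$, with
$$
\|D_k-\bar D\|_*\le2^{-k}r/4. \tag{13}
$$
Setting blocks of $D$ to zero cannot increase $\|D\|_s$. Both theorems now follow from Lemma 2 and (13). $\square$

#### 4) Proof of Theorem 3

Bars denote quantities at $\bar K=\hat K_\infty$. Let $\hat K=\hat K_0+\hat\Theta D$ be any stabilizing gain that is structured on the *original* graph. Put
$$
\delta=D-\bar D,\qquad X_t=F_D^t,\qquad \bar X_t=\bar F^t,\qquad Y_t=X_t-\bar X_t,
$$
$$
U_t=\hat KX_t-\bar K\bar X_t=\bar KY_t+\hat\Theta\delta X_t,\qquad 
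\mathcal Q=\sum_t\big(\langle Y_t,\hat QY_t\rangle+\langle U_t,\hat RU_t\rangle\big).
$$
These sequences decay geometrically. Also $Y_0=0$ and $Y_{t+1}=\bar FY_t+\mathbf B\delta X_t$.

*Step 1: an exact expansion.* The cost is quadratic in the trajectory, so
$$
J(\hat K)-J(\bar K)=\mathcal Q+2\sum_t\Big(\langle Y_t,(\hat Q+\bar K^\top\hat R\bar K)\bar X_t\rangle+\langle\hat\Theta\delta X_t,\hat R\bar K\bar X_t\rangle\Big).
$$
By (1), the first inner product equals
$$
\langle Y_t,\bar P\bar X_t\rangle-\langle Y_{t+1},\bar P\bar X_{t+1}\rangle+\langle\mathbf B\delta X_t,\bar P\bar F\bar X_t\rangle .
$$
Telescoping and using (10), we obtain
$$
J(\hat K)-J(\bar K)=\mathcal Q+2\sum_t\langle\delta X_t,(\mathbf W\bar D+\bar{\mathbf E})\bar X_t\rangle. \tag{14}
$$

*Step 2: coercivity.* Clearly $\|Y\|_{\ell_2}+\|U\|_{\ell_2}\le C\sqrt{\mathcal Q}$. Let
$$
H_t=U_t-\hat K_0Y_t=\hat\Theta(\bar DY_t+\delta X_t).
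$$
Then
$$
\|\mathbf W^{1/2}(\bar DY+\delta X)\|_{\ell_2}^2=\sum_t\langle H_t,(I\otimes W_1)H_t\rangle+\gamma\sum_t\langle H_t,(\mathcal L\otimes W_2)H_t\rangle .
$$
The first term is at most $C\mathcal Q$. In the weak mode so is the second, because $\gamma\|\mathcal L\|\le2$.

In the strong mode, telescope $\langle Y_t,(\mathcal L\otimes P_2)Y_t\rangle$ along $Y_{t+1}=F_0Y_t+\hat BH_t$. Since $E_2=0$ and $Y_0=0$, this gives
$$
\gamma\sum_t\langle H_t,(\mathcal L\otimes W_2)H_t\rangle=\gamma\sum_t\langle Y_t,(\mathcal L\otimes Q_2)Y_t\rangle\le\mathcal Q .
$$
By (12), $\|\mathbf W^{1/2}\bar D\|\le r\le1$. As $X_0=I$, we conclude in both modes that
$$
\|\mathbf W^{1/2}\delta\|_F\le\|\mathbf W^{1/2}\delta X\|_{\ell_2}\le C\sqrt{\mathcal Q}. \tag{15}
$$

*Step 3: stationarity.* Split $\delta=\delta'+\delta''$. In the strong mode, let $\delta''$ consist of the trapped block columns and put $b_0=b_{\rm s}$. In the weak mode, put $\delta''=0$ and $b_0=0$. Then $\operatorname{rank}\delta''\le nb_0$, and we claim that
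$$
\|\delta'\|_F\le\|\mathbf W^{1/2}\delta'\|_F\le C\sqrt{\mathcal Q},\qquad 
\sum_t\langle\delta'\bar X_t,(\mathbf W\bar D+\bar{\mathbf E})\bar X_t\rangle=0. \tag{16}
$$
The inequalities follow from (15), using $\mathbf W_j\succeq I$ for active $j$ in the strong mode and $\mathbf W\succeq I$ in the weak mode.

The sum equals $\langle\delta',\bar G\rangle$, where $\bar G=(\mathbf W\bar D+\bar{\mathbf E})\Sigma_{\bar D}$. By (11), $[\bar G]_{\mathcal S_j,j}=0$ for active $j$, which settles the strong mode. In the weak mode, $\bar G$ is block diagonal with respect to the components of the working graph. Each deleted edge has an endpoint that is isolated in that graph. So $\bar G$ also vanishes on the deleted edges, and (16) follows.

*Step 4: the cross term.* By (16), the sum in (14) equals
$$
\sum_{(M,Z)}\sum_t\langle M(\delta X_t-\delta'\bar X_t),Z\bar X_t\rangle,
$$
where $(M,Z)$ ranges over the two pairs $(\mathbf W^{1/2},\mathbf W^{1/2}\bar D)$ and $(I,\bar{\mathbf E})$. In both cases $\|Z\|\le Cr$, by (12).

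For each pair, let $\mathcal P$ be the orthogonal projector onto the range of $M\delta''$. Then
$$
M(\delta X_t-\delta'\bar X_t)=(I-\mathcal P)M\delta'Y_t+\mathcal PM(\delta X_t-\delta'\bar X_t).
$$
We use $|\langle M_1M_2,M_3\rangle|\le\|M_1\|_F\|M_2\|_F\|M_3\|$ and $\|\bar X_t\|\le\kappa\bar\rho^{\,t}$. The first part contributes at most
$$
\|M\delta'\|_F\,\|Z\|\sum_t\|Y_t\|_F\|\bar X_t\|\le Cr\mathcal Q
$$
in absolute value.

For the second part, $\|\mathcal PZ\bar X_t\|_F\le\sqrt{nb_0}\,\|Z\|\|\bar X_t\|$. Moreover, (15), (16) and $\mathbf W\succeq(\min_at_a^2)I$ give $\|M(\delta X-\delta'\bar X)\|_{\ell_2}\le C_\theta\sqrt{\mathcal Q}$. This part therefore contributes at most $C_\theta\sqrt{b_0\mathcal Q}$. Altogether,
$$
J(\hat K)-J(\bar K)\ge(1-C_2r)\mathcal Q-C_\theta\sqrt{b_0\mathcal Q}\ge\tfrac14\mathcal Q-C_\theta^2b_0. \tag{17}
$$
Since $U_0=\hat K-\bar K$, we have $\mathcal Q\ge\lambda_{\min}(R)\|\hat K-\bar K\|_F^2$.

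*Step 5: the iterates.* Let $H\in\mathcal U$ be real with $\|H\|_*=1$. The function $\zeta\mapsto\operatorname{Tr}\Pi_{\bar D+\zeta H}$ is holomorphic and bounded by $CN$ for $|\zeta|<r/2$. Its derivative at zero is $2\langle H,\bar G\rangle=0$. Cauchy's coefficient bounds and (13) give
$$
|J(\hat K_k)-J(\bar K)|\le CN4^{-k}. \tag{18}
$$
In the strong mode, (17) and (18) prove the theorem.

*Step 6: the deleted edges.* In the weak mode, let $J_{\mathcal G}$ be the cost on the original graph, and let $\mathcal L_{\rm h}$ be the Laplacian of the heavy edges. For any stabilizing gain,
$$
0\le J_{\mathcal G}-J=\gamma\operatorname{Tr}\big[(\mathcal L_{\rm h}\otimes Q_2)\hat\Sigma\big]\le2b_{\rm w}\operatorname{Tr}(Q_2)\,\|\hat\Sigma\| .
$$
By Lemma 2, the right side is at most $Cb_{\rm w}$ at every iterate and at $\bar K$. Combining this with (17) and (18) proves (6) and (7) for $J_{\mathcal G}$. $\square$

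#### 5) Proof of Corollary 1

If $\gamma d_{\max}\le\theta$, there are no heavy edges. In case 1, apply Proposition 1 with $\ell=d_{\min}-1$. In case 2, only finitely many matrices $\mathcal L_j$ can occur and all are nonsingular, so the escape times are bounded in terms of $\Delta$. In case 3, the right side of (8) tends to zero. $\square$

## Appendix II. Proof of Theorem 4

Auxiliary symbols are local to this appendix. For a graph $\mathcal H$ with $\nu$ nodes and $e$ edges, define
$$
\operatorname{MC}_2(\mathcal H)=\max\sum_{jj'\in\mathcal E(\mathcal H)}\tfrac12(1-y_j^\top y_{j'}),
$$
where the maximum is over unit vectors $y_j\in\mathbb R^2$. We use the following result.

**Fact** (Piddock [23, Lemma 1 and §4.1]). *There are constants $\Delta_0$ and $\varepsilon_0>0$ such that approximating $\operatorname{MC}_2(\mathcal H)$ within $\varepsilon_0\nu$ is NP-hard on unweighted graphs with degrees between $1$ and $\Delta_0$.*

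This is the reduction of [23] from rank one to rank two, which keeps degrees bounded, applied to bounded-degree Max-Cut [24], [25].

### A. A Relay Problem

Let $c_{ik}$ be the number of common neighbors of $i$ and $k$ in $\mathcal G$. Let $\mathbf a$ and $\mathbf b$ be structured matrices with blocks $a_{ij}\in\mathbb R^{2\times1}$ and $b_{jk}^\top\in\mathbb R^{1\times2}$. Summing over ordered pairs, define
$$
\Psi(\mathbf a,\mathbf b)=\sum_{\operatorname{dist}(i,k)=2}\big\|c_{ik}I_2-[\mathbf{ab}]_{ik}\big\|_F^2,\qquad \Psi^*=\inf\Psi .
$$

Given $\mathcal H$ and $h\ge2$, construct $\mathcal G$ as follows. Each node of $\mathcal H$ becomes a *hub* with $h$ leaves. Each edge $jj'$ is replaced by two *twin connectors*, both adjacent to $j$ and $j'$. The maximum degree is at most $\Delta=h+2\Delta_0$, we have $N\le(1+\Delta)\nu$, and no $\mathcal S_j$ is a component.

Let $n_1$ be the number of ordered pairs at distance two with $c_{ik}=1$, and put
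$$
\Psi_{\mathcal H}=n_1+8e-4\operatorname{MC}_2(\mathcal H).
$$

**Lemma 3.** The value $\Psi_{\mathcal H}$ is attained with blocks of norm at most $\sqrt2$. Moreover, $\Psi^*\ge\Psi_{\mathcal H}-(28\Delta_0)^2\nu/h$.

*Proof.* Pairs at distance two are of three kinds: two hubs adjacent in $\mathcal H$, two twin connectors, or two nodes whose only common neighbor is a hub.

At hub $j$, set all $a_{ij}$ and $b_{jk}$ equal to one unit vector $v_j$. At the two connectors of an edge, use the vectors $(\sqrt2,0)^\top$ and $(0,\sqrt2)^\top$ in the same way. Ordered pairs of the three kinds then contribute, respectively,
$$
0,\qquad \|2I-v_jv_j^\top-v_{j'}v_{j'}^\top\|_F^2=2+2(v_j^\top v_{j'})^2,\qquad 1 .
$$
Doubling the angles shows that $\min\sum_{jj'}(v_j^\top v_{j'})^2=e-\operatorname{MC}_2(\mathcal H)$. This proves the first claim.

For the lower bound, identify $\mathbb R^2$ with $\mathbb C$, so that $\|I-ab^\top\|_F^2=1+|1-a\bar b|^2$. Fix a hub $j$, and abbreviate $a_i=a_{ij}$ and $b_k=b_{jk}$. Define $\rho_j\ge0$ by
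$$
h\rho_j^2=\sum|1-a_i\bar b_k|^2,
$$
where the sum is over the ordered pairs of distinct nodes whose only common neighbor is $j$. Averaging over ordered pairs of distinct leaves of $j$, we find leaves $\ell,\ell'$ with
$$
|1-a_\ell\bar b_{\ell'}|^2+\sum_{i\text{ connector at }j}\big(|1-a_i\bar b_{\ell'}|^2+|1-a_\ell\bar b_i|^2\big)\le\rho_j^2 .
$$

Suppose that $\rho_j\le1/2$. Rescale the $a$'s and $b$'s at $j$ by reciprocal positive factors so that $v_j:=b_{\ell'}$ is a unit vector. For connectors $i,k$ at $j$,
$$
|a_i-v_j|\le\rho_j,\qquad |b_k-v_j|=\left|\frac{a_\ell\bar b_k}{a_\ell\bar b_{\ell'}}-1\right|\le4\rho_j .
$$
Hence $\|a_ib_k^\top-v_jv_j^\top\|_F\le7\rho_j$. If $\rho_j>1/2$, choose the unit vector $v_j$ arbitrarily.

Each ordered twin pair of the edge $jj'$ now contributes at least
$$
2+2(v_j^\top v_{j'})^2-28(\rho_j+\rho_{j'}).
$$
If $\rho_j,\rho_{j'}\le1/2$, this follows from $\|M+M'\|_F^2\ge\|M\|_F^2-2\|M\|_F\|M'\|_F$ with $\|M\|_F\le2$. Otherwise the expression is negative. Summing over all pairs gives
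$$
\Psi\ge\Psi_{\mathcal H}+\sum_j(h\rho_j^2-56\Delta_0\rho_j)\ge\Psi_{\mathcal H}-(28\Delta_0)^2\nu/h. \qquad\square
$$

### B. The Agent

Let $g>0$ be a small rational number and put $\eta=g^5$. The state is $(p,q,s)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, the input is $(u,v)\in\mathbb R^2\times\mathbb R$, and
$$
p^+=\eta(q+u),\qquad q^+=p,\qquad s^+=v,
$$
$$
Q_1=\eta I_5,\qquad Q_2=\operatorname{diag}(g\eta^{-2}I_2,\ \eta I_3),\qquad R=\operatorname{diag}(I_2,\ \eta).
$$
This system is controllable. We use a zero-mean initial state with covariance $\operatorname{diag}(I_2,\eta^2I_3)$, independently across agents. In the coordinates $(p,q/\eta,s/\eta)$ the covariance is the identity, so this is an instance of (2).

Put $\mathbf L=\mathcal L\otimes I_2$ and $Z^*=(I+g\mathbf L)^{-1}$. Completing the square gives
$$
\phi(Z):=\|Z-I\|_F^2+g\langle Z,\mathbf LZ\rangle=\phi(Z^*)+\langle Z-Z^*,(I+g\mathbf L)(Z-Z^*)\rangle .
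$$
Let $J_0$ be $\phi(Z^*)$ plus the expected state cost at time zero. It does not depend on the gain and is computable in polynomial time.

Below, the constants in $O(\cdot)$ depend only on $\Delta$. In spectral norm,
$$
Z^*=I-g\mathbf L+g^2\mathbf L^2+O(g^3),
$$
and $[\mathbf L^2]_{ik}=c_{ik}I_2$ for pairs at distance two.

*Upper bound.* Take $\mathbf a,\mathbf b$ attaining $\Psi_{\mathcal H}$ as in Lemma 3. Apply the structured feedback
$$
v=\mathbf bp,\qquad u=\mathbf kq+g^2\mathbf as .
$$
Choose $\mathbf k$ so that $Z=I+\mathbf k+g^2\mathbf{ab}$ agrees with $I-g\mathbf L+g^2\mathbf L^2$ at distances zero and one. These two matrices then differ by $g^2\sqrt{\Psi_{\mathcal H}}$ in Frobenius norm. For $t\ge0$,
$$
q_{t+1}=p_t,\qquad s_{t+1}=\mathbf bp_t,\qquad u_{t+1}=(Z-I)p_t,\qquad p_{t+2}=\eta Zp_t .
$$
The closed loop is therefore stable for small $g$, and
$$
\mathbb E\|p_1\|^2+\sum_{t\ge3}\mathbb E\|p_t\|^2=O(\eta^4N),\qquad \sum_{t\ne1}\mathbb E\|u_t\|^2=O(\eta^2N).
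$$
The cost of $u_1$ and the disagreement cost of $p_2$ add up to $\phi(Z)$. Apart from the initial state cost, all other terms total $O(\eta N)$. Since $\Psi_{\mathcal H}=O(N)$,
$$
J^*\le J_0+g^4\Psi_{\mathcal H}+O(g^5N). \tag{19}
$$

*Lower bound.* Take any structured stabilizing gain, with components $K_{up},K_{uq},K_{us},K_{vp}$, and so on. Its response to $p_0$ has $u_0=K_{up}p_0$, $u_1=(Z-I)p_0$ and $p_2=\eta Zp_0$, where now
$$
Z=I+K_{uq}+K_{us}K_{vp}+\eta K_{up}^2 .
$$
Keep the initial state cost, the costs of these two inputs, and the disagreement cost of this $p_2$. The omitted terms are nonnegative, so
$$
J\ge J_0+\|K_{up}\|_F^2+\|Z-Z^*\|_F^2. \tag{20}
$$

Let $\xi_i$ be the Frobenius norm of block row $i$ of $\eta K_{up}^2$. Each block column of $K_{up}$ has at most $\Delta+1$ nonzero blocks, so the Cauchy–Schwarz inequality gives
$$
\sum_i\xi_i\le\eta\sqrt{\Delta+1}\,\|K_{up}\|_F^2 .
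$$

Consider the Frobenius norm of the distance-two part of block row $i$ of $K_{us}K_{vp}-g^2\mathbf L^2$. Let $z_i$ be the smaller of this norm and its value when block row $i$ of $K_{us}$ is replaced by zero. Then $z_i=O(g^2)$. The replacements can be made independently in each row, so $\sum_iz_i^2\ge g^4\Psi^*$.

Block row $i$ of $Z-Z^*$ has norm at least $z_i-\xi_i-O(g^3)$. Its squared norm is thus at least $z_i^2-O(g^2)\xi_i-O(g^5)$. For small $g$, the terms involving $\xi_i$ are absorbed by $\|K_{up}\|_F^2$ in (20). Hence
$$
J^*\ge J_0+g^4\Psi^*-O(g^5N). \tag{21}
$$

*Conclusion.* First fix $h\ge\max\{2,(28\Delta_0)^2/\varepsilon_0\}$, which fixes $\Delta$. Then fix $g$ so small that the preceding estimates hold and the error terms in (19) and (21) are at most $g^4\varepsilon_0\nu$. The agent is now independent of $\mathcal H$, and Lemma 3 gives
$$
\big|J^*-J_0-g^4\big(n_1+8e-4\operatorname{MC}_2(\mathcal H)\big)\big|\le2g^4\varepsilon_0\nu .
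$$
Put $\varepsilon=g^4\varepsilon_0/(1+\Delta)$. An approximation of $J^*$ within $\varepsilon N$ determines $\operatorname{MC}_2(\mathcal H)$ within $\frac34\varepsilon_0\nu$, which is NP-hard. $\square$
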